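\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\pt}{\partial}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Tg}{T_{\rm geo}}
\newcommand{\Tf}{T_{\rm fan}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Approximation of Hyperbolic Equations with Interior Degeneracy $|x|^\alpha$: A Ray Criterion for Uniform Observability and an Obstruction Common to All Approximations}
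\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation with coefficient $|x|^\alpha$, $0<\alpha<2$, in a smooth bounded domain of $\R^N$, $N\ge2$, which contains the origin and has no boundary contact of infinite order with geodesics. We ask which boundary controllability results can be obtained by approximating it with uniformly hyperbolic equations. The degenerate point turns a ray by the angle $\pi\alpha/(2-\alpha)$. We show that every approximation, however it is chosen near the origin, also creates rays that are turned by all smaller angles. Suppose that the unobserved rays from the origin to itself are nondegenerate and do not continue one another. Then the longest unobserved ray of the first kind gives the minimal control time of the degenerate equation. The longest one with the smaller angles allowed gives the minimal time of uniform controllability over all approximations, and the weights of Yang and Guo are optimal. We also prove that approximation loses nothing, for all domains and control regions, exactly when $1/(2-\alpha)$ is an integer. For every other $\alpha$ there are an ellipsoid and a control region for which the degenerate equation is exactly controllable, while along every approximation the equations eventually fail to be exactly controllable in any time.
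\end{abstract}

\section{Introduction}\label{S1}

The boundary controllability of uniformly hyperbolic equations is well understood. The Hilbert Uniqueness Method \cite{Lions} reduces it to an observability inequality. Multipliers prove this inequality for particular control regions, and the geometric control condition \cite{BLR,BG} treats general ones. For degenerate hyperbolic equations in one dimension we refer to \cite{ACL,Gueye}.

In higher dimensions, several recent papers replace the degenerate equation by nondegenerate ones, prove estimates that are uniform in the parameter, and pass to the limit \cite{YGSZ,YG,YGZ,YZ}. For a degeneracy at an interior point, Yang and Guo \cite{YG} obtain in this way the controllability from the multiplier region $\{x\cdot\nu>0\}$. They stress that the choice of the approximate weight matters, and they leave open how waves propagate near the degenerate point.

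Their work raises three questions. For which control regions and times is their approximation uniformly observable? Can another approximation do better? Can every controllability result for the degenerate equation be reached by approximation? For nondegenerate equations on compact manifolds, observability under geometric control survives small Lipschitz perturbations of the coefficients \cite{BDL}. One might therefore expect a positive answer to the last question. We find that it is negative unless $\alpha=1,\frac32,\frac53,\frac74,\dots$

The equation under study is
\begin{equation}\label{deg}
\begin{cases}
\pt_{tt}\vp-\Div(|x|^\alpha\nabla\vp)=0,&\text{in }\R\times\Om,\\
\vp=0,&\text{on }\R\times\pt\Om.
\end{cases}
\end{equation}
Here $\alpha\in(0,2)$, $N\ge2$, and $\Om\subset\R^N$ is a bounded connected $C^\infty$ domain with $0\in\Om$. Throughout the paper we assume that no geodesic of the metric $g=|x|^{-\alpha}dx^2$ has contact of infinite order with $\pt\Om$. This holds when $\pt\Om$ is analytic. We fix a continuous function $\zeta\ge0$ on $\pt\Om$, not identically zero. The control region is $\Gamma=\{\zeta>0\}$.

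\begin{definition}
An \emph{approximation} of \eqref{deg} is a family of equations
\begin{equation}\label{app}
m_\e\pt_{tt}\vp-\Div(A_\e\nabla\vp)=0\ \text{ in }\R\times\Om,\qquad \vp=0\ \text{ on }\R\times\pt\Om,
\end{equation}
indexed by small $\e>0$. The function $m_\e>0$ and the symmetric positive definite matrix $A_\e$ are $C^2$ on $\overline\Om$ and smooth near $\pt\Om$. As $\e\to0$ they tend to $1$ and $|x|^\alpha I$ in $C^2$ on compact subsets of $\overline\Om\setminus\{0\}$. No uniform bound is required near the origin.

The approximation is \emph{standard} if $m_\e=1$ and $A_\e=w_\e I$, where $w_\e(x)=\e^\alpha w_1(x/\e)$ and $w_1\in C^2(\R^N)$ is a positive radial function with
\begin{equation}\label{std}
w_1=|x|^\alpha\ \text{ for }|x|\ge1,\qquad 0\le x\cdot\nabla w_1\le\alpha w_1 .
\end{equation}
\end{definition}

The weights of \cite{YG}, given by $w_1=(\frac38+\frac34|x|^2-\frac18|x|^4)^\alpha$ for $|x|\le1$, are standard. We let $\e=0$ stand for \eqref{deg}, with $w_0=|x|^\alpha$. For $\e\ge0$ let $C_\e(T)\in(0,\infty]$ be the best constant in
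\begin{equation}\label{obs}
\frac12\int_\Om\big(m_\e|\pt_t\vp|^2+A_\e\nabla\vp\cdot\nabla\overline\vp\big)\,dx\le C_\e(T)\int_0^T\!\!\int_{\pt\Om}\zeta^2|\pt_\nu\vp|^2\,dS\,dt .
\end{equation}
By duality, $C_\e(T)<\infty$ means exact controllability in time $T$ with Dirichlet data $\zeta u$, $u\in L^2$. An approximation is \emph{uniformly observable} in time $T$ if $\limsup_{\e\to0}C_\e(T)<\infty$.

Our results are stated in terms of rays. Denote
\[
\kappa=1-\frac\alpha2,\qquad\beta=\frac\pi\kappa,\qquad\rho=\frac{|x|^\kappa}\kappa,\qquad\om=\frac x{|x|}\in\Sp=\Sp^{N-1}.
\]
Then $g=d\rho^2+\kappa^2\rho^2d\om^2$ is the metric of a cone. A \emph{ray} is a curve $x(t)$ in $\overline\Om$, parametrized by $g$-arclength, that satisfies
\begin{equation}\label{ray}
\nabla_t\dot x=-\mathbf n\,\mu
\end{equation}
away from the origin. Here $\mathbf n$ is the outward $g$-unit normal. The \emph{impulse} $\mu$ is a nonnegative measure carried by the times of contact with $\pt\Om$. A ray is \emph{unobserved} if $\int\zeta^2d\mu=0$ over its open parameter interval. It is \emph{transversal} if it meets $\pt\Om$ only transversally and at a locally finite set of times.

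\begin{definition}
A pair $(\om,\om')\in\Sp\times\Sp$ is \emph{geometric} if $\om\cdot\om'=\cos\beta$. It is a \emph{fan pair} if $\om\cdot\om'=\cos s$ for some $s\in[\pi,\beta]$, that is, if
\[
\angle(-\om,\om')\le\beta-\pi=\frac{\pi\alpha}{2-\alpha}.
\]
At each passage through the origin, a ray arrives along a half-line $\R_+\om$ and leaves along a half-line $\R_+\om'$. It is a \emph{geometric ray} if all these pairs are geometric, and a \emph{fan ray} if they are all fan pairs. We write $\Tg\le\Tf\le\infty$ for the suprema of the lengths of unobserved geometric rays and of unobserved fan rays.
\end{definition}

Both classes contain the rays that miss the origin. A \emph{loop} is a ray that meets the origin exactly at its two ends. Its initial and final directions are the values of $\om$ on its first and last segments. A loop is \emph{nondegenerate} if it is transversal and no nonzero normal Jacobi field of the billiard flow along it vanishes at both ends. We use two hypotheses.
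\begin{itemize}
\item[(H1)] The initial directions of the unobserved loops form a null subset of $\Sp$.
\item[(H2)] Every unobserved loop is nondegenerate, and the final direction of an unobserved loop never forms a geometric pair with the initial direction of an unobserved loop.
\end{itemize}
Nondegenerate loops are isolated, hence countable, so (H2) implies (H1). Both hypotheses hold if there is no unobserved loop. This is automatically the case when $\alpha\ge1$ and $\Tf<\infty$, since every pair is then a fan pair.

The first theorem gives sufficient conditions.

\begin{theorem}\label{T1}
Assume {\rm(H1)}.

{\rm(i)} If $T>\Tg$, then $C_0(T)<\infty$.

{\rm(ii)} If $T>\Tf$, then every standard approximation is uniformly observable in time $T$.
\end{theorem}

The second shows that, under (H2), both times are sharp and no approximation has a smaller time than the standard ones.

\begin{theorem}\label{T2}
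Assume {\rm(H2)}.

{\rm(i)} If $T<\Tg$, then $C_0(T)=\infty$.

{\rm(ii)} If $T<\Tf$, then $C_\e(T)\to\infty$ as $\e\to0$, for every approximation.
\end{theorem}

The third determines the exponents for which approximation recovers all controllability results.

\begin{theorem}\label{T3}
Let $N\ge2$ and $\alpha\in(0,2)$.

{\rm(i)} Suppose that $1/(2-\alpha)$ is an integer. For all $\Om$ and $\zeta$ as above, if $C_0(T)<\infty$, then every standard approximation is uniformly observable in every time $T'>T$.

{\rm(ii)} Suppose that $1/(2-\alpha)$ is not an integer. There are an ellipsoid $\Om$ and a function $\zeta$ such that $C_0(5/\kappa)<\infty$, while for every approximation there is $\e_0>0$ with
\[
C_\e(T)=\infty\qquad\text{for all }T>0\text{ and }0<\e<\e_0 .
\]
The region $\Gamma$ is the boundary minus one small cap if $\alpha>1$, and minus two small caps if $\alpha<1$.
\end{theorem}

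The negative statements have a topological cause. If $(\om,\om')$ lies strictly inside the fan, the origin is surrounded by a sphere of curves which join these two directions and are shorter than the path through the origin. Once the degeneracy is removed, shortening the curves that span this sphere must produce a geodesic passing close to the origin. This is Birkhoff's minimax idea, which was used on asymptotically conical surfaces in \cite{CD}. We need it for several passages at once and for metrics about which nothing is known near the origin. Related constructions in classical mechanics are the shadowing of collision chains \cite{BM} and the degree of scattering \cite{KK}.

For the positive statements we follow the compactness--uniqueness scheme of \cite{BLR}. Geometric rays are known from diffraction by cones \cite{CT,MW}, and defect measures at point singularities were studied in \cite{Duy}. Here the estimates must be uniform in the ratio of $\e^\kappa$ to the wavelength, and unobserved rays may return to the origin. High spherical harmonics follow the fan, by the classical relation between phase shifts and deflection \cite{FW}. The two inequalities in \eqref{std} are what keeps the deflection inside the fan. Low harmonics may be diffracted in all directions, and we treat them by analyticity.

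\begin{remark}
Take $\zeta=(x\cdot\nu)_+$. Along an unobserved fan ray, \eqref{ray} gives $(\rho^2/2)''\ge1$. Hence there is no unobserved loop, and $\Tf\le\frac2\kappa\max_{\overline\Om}|x|^\kappa$. For the domains considered here, Theorem \ref{T1} thus contains the observability result of \cite{YG}, where $\kappa$ in the denominator is replaced by the smaller number $\frac38\min\{1,2-\alpha\}$.
\end{remark}

Section \ref{S2} collects facts on solutions and rays. Section \ref{S3} studies the rays of an arbitrary approximation and the scattering matrix of a standard one. The three theorems are proved in Section \ref{S4}, and Section \ref{S5} contains some remarks.

\section{Solutions and rays of equation \eqref{deg}}\label{S2}

\subsection{Solution spaces}

Fix a standard approximation. For $\e\ge0$ let $H^1_0(\Om;w_\e)$ be the completion of $C_0^\infty(\Om)$ for the form $\int w_\e|\nabla u|^2dx$, and let $\mathcal A_\e=-\Div(w_\e\nabla\,\cdot\,)$ be the associated self-adjoint operator. By \eqref{std}, $w_0\le w_\e$. We recall from \cite[Sections 2 and 3]{YG} that $H^1_0(\Om;w_0)$ embeds compactly in $L^2(\Om)$ and that the equations are well posed in the energy space. Moreover, $\|\pt_\nu\vp\|^2_{L^2((0,T)\times\pt\Om)}$ is bounded by a multiple of the energy, uniformly for small $\e$, by a multiplier supported near $\pt\Om$.

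\begin{lemma}\label{Lsol}
{\rm(i)} Let $\e_j\ge0$ tend to $0$, and let $\vp_j$ be corresponding solutions of bounded energy. A subsequence converges in $C_{\rm loc}(\R;L^2(\Om))$ to a finite energy solution of \eqref{deg}, and the normal derivatives converge weakly in $L^2_{\rm loc}(\R\times\pt\Om)$.

{\rm(ii)} Let $\e\ge0$. Suppose that $v\in L^2(\R;H_0^1(\Om;w_\e))$ has compact support in $\R\times\Om$ and that $F=\pt_{tt}v+\mathcal A_\e v\in L^2$. Then
\[
\kappa\iint w_\e|\nabla v|^2\,dx\,dt\le\|F\|_{L^2}\,\big\|x\cdot\nabla v+\tfrac N2v\big\|_{L^2}.
\]
\end{lemma}

\begin{proof}
(i) The sequence is bounded in $L^\infty(\R;H^1_0(\Om;w_0))$ and uniformly Lipschitz in $t$ with values in $L^2$, so Ascoli's theorem applies. By the Cauchy--Schwarz inequality, $\int_{|x|<\e_j}w_{\e_j}|\nabla\vp_j|\,dx\to0$. We may therefore pass to the limit in Green's formula.

(ii) The operator $G=x\cdot\nabla+N/2$ is skew-symmetric. After a Fourier transform in $t$, it suffices to show that ${\rm Re}(\mathcal A_\e u,Gu)\ge\kappa\int w_\e|\nabla u|^2$ for compactly supported $u\in D(\mathcal A_\e)$. If $\e>0$, the left side equals $\int(w_\e-\frac12x\cdot\nabla w_\e)|\nabla u|^2$, and we use \eqref{std}. If $\e=0$, the function $q(s)={\rm Re}(\mathcal A_0u,e^{sG}u)$ is differentiable because $Gu\in L^2$. Homogeneity of the form gives $q(s)=e^{2\kappa s}q(-s)$. Hence $q'(0)=\kappa q(0)$.
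\end{proof}

\subsection{Rays}

Along a nonradial geodesic of $g$, the point $\om$ moves on a great circle. If $s$ is arclength on that circle, the geodesic is a straight line in the plane polar coordinates $(\rho,\kappa s)$. Thus a chord of $\{\rho\le\rho_1\}$ that misses the origin sweeps an angle $s<\beta$ and has length
\begin{equation}\label{chord}
2\rho_1\sin(\kappa s/2).
\end{equation}
The angle tends to $\beta$ as the chord approaches the origin. The Hessian of $\rho^2/2$ equals $g$. Along a radial segment, normal Jacobi fields are affine in a parallel frame, so they have limits at the origin.

Away from the origin, rays are the projections of the generalized bicharacteristics of \cite{MS}. By the assumption on contact, a ray is determined by its position and velocity until it meets the origin. The metric of \eqref{app} is $g_\e=m_\e A_\e^{-1}$, and $g_\e$-rays are defined by \eqref{ray} for this metric. Almost every $g_\e$-ray is transversal \cite[Chapter 6]{CFS}. Since $N\ge2$, almost every $g$-ray is transversal and misses the origin.

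\begin{lemma}\label{Lray}
A sequence of fan rays on a bounded open interval has a subsequence that converges uniformly to a fan ray. The same holds for geometric rays. The impulses converge vaguely, so that
\[
\limsup_j\int_I\zeta^2\,d\mu_j\le\int_I\zeta^2\,d\mu
\]
for compact intervals $I$, and a limit of unobserved rays is unobserved. Likewise, $g_{\e_j}$-rays with $\e_j\to0$ and their impulses converge along a subsequence to a $g$-ray and its impulse, as long as the limit avoids the origin. Initial velocities at points other than the origin pass to the limit, up to reflection at $\pt\Om$.
\end{lemma}

\begin{proof}
Take the scalar product of \eqref{ray} with an extension of $\mathbf n$ supported near $\pt\Om$, and integrate. This bounds the impulses. Away from the origin the velocities are therefore bounded in $BV$, and their tangential components near $\pt\Om$ are uniformly Lipschitz. Helly's theorem allows us to pass to the limit in \eqref{ray} and in the unit speed condition. At the origin, a limit of chords gives a geometric pair, and the sets of geometric pairs and of fan pairs are closed.
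\end{proof}

\subsection{Waves away from the origin}

We shall use two known results.

\begin{lemma}\label{Lbeam}
For each approximation there is $c>0$ such that, for all small $\e\ge0$ with $C_\e(T)<\infty$,
\[
C_\e(T)\int_{[0,T]}\zeta^2\,d\mu\ge c
\]
along every transversal $g_\e$-ray. For $\e=0$ the ray is required to miss the origin.
\end{lemma}

This is the usual necessity argument \cite{BLR,BG,Ralston}; see \cite{Burq} for $C^2$ coefficients. One inserts in \eqref{obs} solutions of unit energy that concentrate on the ray. A reflection at angle $\theta$ to the normal contributes $2\cos\theta$ to $\mu$. Its contribution to the observation is $\zeta^2\cos\theta$ times a factor that depends only on the coefficients at the point of reflection.

\begin{lemma}[\cite{BLR,BG,BL}]\label{Lmeas}
In Lemma \ref{Lsol}{\rm(i)}, suppose that the limit is $0$ and that $\zeta\pt_\nu\vp_j\to0$ in $L^2((0,T)\times\pt\Om)$. A subsequence has a microlocal defect measure $\mm$ over $\R\times(\overline\Om\setminus\{0\})$ with the following properties.

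{\rm(a)} In the interior, $\mm$ is invariant under the geodesic flow. Its support is invariant along rays as long as they avoid the origin.

{\rm(b)} The rays in $\supp\mm$ are unobserved for $0<t<T$.

{\rm(c)} If $\mm=0$ for $0<t<T$, then $\vp_j\to0$ in $H^1_{\rm loc}((0,T)\times(\overline\Om\setminus\{0\}))$.
\end{lemma}

These statements are local. On a compact set that avoids the origin, all $\vp_j$ with large $j$ solve the same smooth equation.

\section{Approximations}\label{S3}

\subsection{Rays of an arbitrary approximation}

\begin{proposition}\label{Pshadow}
Let $(\om_i,\om_i')$, $1\le i\le p$, be fan pairs that are not geometric. For $i<p$ let $x_i$ be a nondegenerate loop with initial direction $\om_i'$ and final direction $\om_{i+1}$. Let $\rho_1>0$ be small and put $\Sigma=\{\rho=\rho_1\}$. For every approximation and all small $\e>0$ there is a transversal $g_\e$-ray, made of geodesic arcs $c_1,\dots,c_p$ in $\{\rho\le\rho_1\}$ and of connecting arcs, with the following properties as $\e\to0$.

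{\rm(a)} The length of $c_i$ is at least $2\rho_1-o(1)$. Its ends lie on $\Sigma$, their directions tend to $\om_i$ and $\om_i'$, and its velocities there become radial.

{\rm(b)} The arc from $c_i$ to $c_{i+1}$ converges to $x_i$ with its first and last pieces of length $\rho_1$ removed.

If there is also a nondegenerate loop $x_p$ from $\om_p'$ to $\om_1$, the ray can be taken periodic, with {\rm(b)} valid for $i=p$ and $c_{p+1}=c_1$.
\end{proposition}

\begin{proof}
We divide the proof into five steps.

\emph{Step 1: The loops.} Let $y_i^0\in\Sigma\times\Sigma$ be the pair of ends of the truncated loop $x_i$. For small $\rho_1$ these ends are not conjugate. Each nearby pair $y$ is then joined by a unique nearby ray, whose length we denote by $W_i(y)$. The loop is normal to $\Sigma$, so $y_i^0$ is a critical point of $W_i$. If $Y$ is the normal Jacobi field with end values $\xi'$ and $\xi$, the second variation formula gives
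\[
{\rm Hess}\,W_i(\xi',\xi)=\big[g(\dot Y,Y)\big]_{\rm start}^{\rm end}+\rho_1^{-1}\big(|\xi'|_g^2+|\xi|_g^2\big).
\]
By nondegeneracy, the first term is $O(|\xi'|_g^2+|\xi|_g^2)$ uniformly as $\rho_1\to0$. We fix $\rho_1$ so small that the Hessian is positive definite.

On a small open coordinate ball $U_i$ centered at $y_i^0$ we now have $(y-y_i^0)\cdot\nabla W_i\ge c|y-y_i^0|^2$. By the implicit function theorem, the corresponding length $W_{i,\e}$ for $g_\e$ is $C^2$ on $U_i$ and tends to $W_i$ in $C^1$. Let $B_i\ge0$ be a smooth radial nondecreasing function on $U_i$ that vanishes near the center and tends to $+\infty$ at the boundary. Then
\begin{equation}\label{barrier}
|\nabla(W_{i,\e}+B_i)(y)|\ge c|y-y_i^0|-o(1)\qquad\text{uniformly on }U_i .
\end{equation}
The end of $c_i$ and the start of $c_{i+1}$ will form a pair $y_i\in U_i$. In the nonperiodic case the start of $c_1$ and the end of $c_p$ are fixed on $\Sigma$, in the directions $\om_1$ and $\om_p'$. We call such ends admissible.

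\emph{Step 2: A length that no geodesic has.} Put $s_i=\pi+\angle(-\om_i,\om_i')$. Since the pairs are not geometric, $s_i<\beta$. For the same reason, after shrinking the $U_i$, there is $s_*\in(\max s_i,\beta)$ such that every chord with admissible ends that misses the origin sweeps an angle at most $s_*$. Fix
\[
2\rho_1\sin(\kappa s_*/2)<\lambda<2\rho_1 .
\]
Extend $g_\e$ from $\{\rho\le2\rho_1\}$ to a complete metric on $\R^N$ by interpolating with $g$ by means of a fixed cut-off function. Outside any fixed neighborhood of the origin, $\rho^2$ is uniformly convex for this metric when $\e$ is small. Hence geodesics with ends on $\Sigma$ stay in $\{\rho\le\rho_1\}$.

Consider $g_\e$-geodesics with admissible ends along a sequence $\e\to0$. If they stay away from the origin, convexity bounds their lengths. A subsequence then converges to a chord, whose length is less than $\lambda$ by \eqref{chord}. If instead $\min\rho\to0$ along them, their lengths are at least $2\rho_1-o(1)$. Their end velocities also become radial, because a nonradial $g$-geodesic leaves the ball without approaching the origin.

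Consequently, for small $\e$ no geodesic with admissible ends has length $\lambda$, and the longer ones have the length and the end velocities stated in (a). Moreover, every curve from $\Sigma$ to $\Sigma$ through the origin has $g_\e$-length greater than $\lambda$.

\emph{Step 3: Curves that surround the origin.} Let $D_i$ be the closed unit ball of $\om_i^\perp$. For $v\in\pt D_i$, follow on $\Sp$ the half circle from $\om_i$ through $v$ to $-\om_i$, and then a fixed shortest arc from $-\om_i$ to $\om_i'$. This path has length $s_i$. Develop the cone over it into a plane sector, and join the two points with $\rho=\rho_1$ on its sides by a straight segment. We obtain a curve $c_{i,v}:[0,1]\to\R^N\setminus\{0\}$ with constant $g$-speed $2\rho_1\sin(\kappa s_i/2)<\lambda$.

Extend this family to $v\in D_i$ by linear interpolation in $\R^N$ with one fixed curve that has the same ends. The map $(v,t)\mapsto c_{i,v}(t)$ on $D_i\times[0,1]$ does not vanish on the boundary, and its degree at $0$ is $\pm1$. Indeed, the half circles cover $\Sp$ once, and the final arc does not depend on $v$.

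\emph{Step 4: Deformation.} Fix a small $\e$. We use geodesic polygons as in \cite[\S16]{Milnor}. Consider $p$-tuples of sequences $(q_{i,0},\dots,q_{i,K})$ in $\R^N$ with admissible ends, and put
\[
E_i=K\sum_{l=1}^K\dist_{g_\e}(q_{i,l-1},q_{i,l})^2,\qquad
\mathcal F=\sum_i\Theta(E_i)+\sum_i(W_{i,\e}+B_i)(y_i).
\]
Here $\Theta\ge0$ is smooth on $[0,\infty)$, $\Theta'>0$, and $\Theta(E)=\sqrt E$ for $E\ge\lambda^2$.

The vertices $q_{i,l}=c_{i,v_i}(l/K)$ define a family of tuples indexed by $v\in\prod D_i$. On this family $\mathcal F\le C$, with $C$ independent of $K$, and $E_i<\lambda^2$ when $v_i\in\pt D_i$. The set $\{\mathcal F\le C\}$ is compact. For large $K$, the function $\mathcal F$ is $C^2$ near this set, and consecutive vertices are joined by a unique shortest geodesic. The $i$-th polygon has length at most $\sqrt{E_i}$. The derivative of $E_i$ in the interior vertices vanishes only if this polygon is a geodesic of length $\sqrt{E_i}$.

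Write $q$ for all interior vertices and $y$ for all movable ends. Consider the flow
\[
\dot q=-\nabla_q\mathcal F,\qquad\dot y=-\delta\nabla_y\mathcal F .
\]
It decreases $\mathcal F$, so it exists for all positive times on $\{\mathcal F\le C\}$. By Step 2, $\nabla_qE_i\ne0$ on the compact set $\{\mathcal F\le C,\ E_i=\lambda^2\}$. For small $\delta>0$ we thus have $\dot E_i<0$ there. Each set $\{E_i<\lambda^2\}$ is therefore forward invariant.

Flow the family for a time $\sigma$ and evaluate the $i$-th polygon at $t_i\in[0,1]$. This defines a homotopy of maps
\[
\prod_i\big(D_i\times[0,1]\big)\longrightarrow(\R^N)^p .
\]
They do not vanish on the boundary, since the ends stay on $\Sigma$ and polygons with $E_i<\lambda^2$ miss the origin. For $\sigma=0$ and large $K$, the degree at $0$ is $\pm1$ by Step 3. Hence for every $\sigma$ there is a parameter $v$ whose $p$ polygons all pass through the origin at time $\sigma$. For this $v$ we have $\min_iE_i\ge\lambda^2$ on the whole interval $[0,\sigma]$. By compactness, some trajectory satisfies this inequality at all times. It accumulates at a critical point of $\mathcal F$ with $\min_iE_i\ge\lambda^2$.

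\emph{Step 5: The critical point is a ray.} Its polygons are geodesics $c_i$ of length greater than $\lambda$. By Step 2 they are asymptotically normal to $\Sigma$, so $\nabla_y\Theta(E_i)=o(1)$ as $\e\to0$. Then \eqref{barrier} gives $y_i\to y_i^0$. In particular, $B_i$ vanishes near $y_i$. The equation $\nabla_y\mathcal F=0$ now says that the tangential velocities of the $c_i$ and of the connecting rays agree on $\Sigma$. Their normal components have the same sign, so the unit velocities agree.
\end{proof}

\subsection{Scattering by a standard approximation}

We now consider a standard approximation on all of $\R^N$, with $\e\ge0$.

\begin{notation}
Let $\Pi_\ell$ be the projection of $L^2(\Sp)$ on the spherical harmonics of degree $\ell$. We write $\Pi_{\le R}$ and $\Pi_{>R}$ for the corresponding sums. Put $L=\ell+\frac{N-2}2$ and $\Lambda=\sum_\ell L\,\Pi_\ell$. With $r=|x|=e^s$, set
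\[
h=r^{(N-2)/2}w_\e^{1/2},\qquad n=rw_\e^{-1/2},\qquad\rho_\e=\int_{-\infty}^sn\,ds .
\]
Primes denote derivatives in $s$. For $r\ge\e$ we have $n=\kappa\rho$ and $\rho_\e=\rho-c_0\e^\kappa$, with a constant $c_0$.
\end{notation}

Let $Y_\ell$ be a spherical harmonic of degree $\ell$. The function $u=h^{-1}z(s)Y_\ell(\om)$ solves $\mathcal A_\e u=\tau^2u$ when
\begin{equation}\label{ode}
z''=(L^2+V-\tau^2n^2)z,\qquad V=\frac{h''}h-\frac{(N-2)^2}4 .
\end{equation}
By \eqref{std} and scaling, we have uniformly in $\e$
\begin{equation}\label{coef}
\kappa\le(\log n)'\le1,\qquad|(\log n)''|+|V|\le C .
\end{equation}
For $r\ge\e$ the function $V$ equals a constant $V_0>0$. There \eqref{ode} is Bessel's equation in $\tau\rho$, of order $\nu_\ell=\kappa^{-1}(L^2+V_0)^{1/2}$.

For $\tau>0$ let $z_\ell$ be the real solution for which $u$ has finite energy near the origin, normalized by
\[
z_\ell=(\tau n)^{-1/2}\big(\cos(\tau\rho_\e+\phi_\ell)+o(1)\big),\qquad r\to\infty .
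\]
By scaling, $S_\ell(k)=e^{2i\phi_\ell}$ depends only on $\ell$ and $k=\tau\e^\kappa$. We have $S_\ell(0)=-ie^{-i\pi\nu_\ell}$, and we put $S_\ell(\infty)=-ie^{-i\pi L}$. The scattering matrix is the unitary operator $S(k)=\sum_\ell S_\ell(k)\Pi_\ell$. Thus $S(0)=-i\exp(-i\beta\sqrt{\Lambda^2+V_0})$, while $S(\infty)$ is a constant multiple of the antipodal map.

For $\e=1$, regard $\vartheta=n/n'$ as a function of $n$. It is continuous on $[0,\infty]$, takes values in $[1,1/\kappa]$, and satisfies $\vartheta(0)=1$ and $\vartheta(n)=1/\kappa$ for $n\ge1$. Define
\[
\phi(k,L)=\int_0^\infty\Big(\sqrt{(\xi^2-L^2)_+}-\xi\Big)\,\vartheta(\xi/k)\,\frac{d\xi}\xi .
\]
Differentiation gives
\begin{equation}\label{phase}
-2\pt_L\phi=\Phi(L/k):=2\int_1^\infty\frac{\vartheta(L\xi/k)}{\xi\sqrt{\xi^2-1}}\,d\xi\in[\pi,\beta],\qquad|\pt_k\phi|\le\frac2\kappa .
\end{equation}
For the second bound, replace $\vartheta$ by $\vartheta-1/\kappa$, which does not change $\pt_k\phi$, and substitute $\xi=kn$ with $0<n<1$. The function $\Phi$ is continuous on $[0,\infty]$.

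\begin{lemma}\label{Lphase}
{\rm(a)} Each $S_\ell$ is continuous on $[0,\infty]$.

{\rm(b)} For fixed $k<\infty$, the difference $e^{-2ic_0k}S_\ell(k)-S_\ell(0)$ decays exponentially in $\ell$.

{\rm(c)} $S_\ell(k)=-ie^{2i\phi(k,L)}+o(1)$ as $\ell\to\infty$, uniformly in $k\in[0,\infty]$.
\end{lemma}

\begin{proof}
The cases $k=0$ and $k=\infty$ are explicit, so we take $\e=1$ and $\tau=k\in(0,\infty)$. Continuity on this interval follows from continuous dependence on parameters.

We have $z_\ell'/z_\ell>0$ at $r=1$ in two situations. For fixed $k$ and large $\ell$, the coefficient in \eqref{ode} is positive on $r\le1$. For fixed $\ell$ and small $k$, the function $z_\ell/h$ is, up to a factor, close to the regular solution for $k=0$. That solution is positive and nondecreasing, and $h'/h>0$ at $r=1$.

In both situations the Bessel functions of order $\nu_\ell$ satisfy $J,J',Y'>0>Y$ at the point $k/\kappa$. Hence $z_\ell$ is proportional to $J+tY$ for $r\ge1$, with
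\[
-J'/Y'<t<-J/Y\qquad\text{at }k/\kappa .
\]
These bounds tend to $0$ as $k\to0$, and they decay exponentially as $\ell\to\infty$. This proves (b) and the continuity at $0$.

Let $k\to\infty$ with $\ell$ fixed, and put $\xi=k\rho_\e$. On each region $\xi\le R$, the dilation $x\mapsto kx$ makes the coefficient converge to the constant $w_1(0)$. Thus a multiple of $z_\ell$ converges in $C^1_{\rm loc}$ to $J_L(\xi)$. By \eqref{coef}, $Z=(kn)^{1/2}z_\ell$ satisfies $Z_{\xi\xi}+(1+O(\xi^{-2}))Z=0$ uniformly in $k$. Its phase shift therefore changes by $O(1/R)$ on $\xi\ge R$. This proves the continuity at $\infty$.

For (c), translate $s$ so that $kn=L$ at $s=0$. In the variable $\xi=(2L^2(\log n)'(0))^{1/3}s$, equation \eqref{ode} converges locally uniformly to $z_{\xi\xi}=-\xi z$ as $L\to\infty$. The coefficient in \eqref{ode} is positive for $s<-CL^{-2}$, so $z_\ell$ and $z_\ell'$ have the same sign there. Every normalized limit is thus bounded on $\xi<0$ and is a multiple of ${\rm Ai}(-\xi)$.

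On $s\ge RL^{-2/3}$ we use the Liouville--Green approximation \cite[Chapter 6]{Olver} with $q=(k^2n^2-L^2)^{1/2}$. By \eqref{coef}, its error is controlled by
\[
\int_{RL^{-2/3}}^\infty\Big(\frac{|V|}q+\frac{|q''|}{q^2}+\frac{q'^2}{q^3}\Big)ds\le C(R^{-3/2}+L^{-1}).
\]
Match the two approximations, and let first $L$ and then $R$ tend to infinity. The phase of $z_\ell$ for large $s$ is $\int_0^sq\,ds-\pi/4+o(1)$ modulo $\pi$, uniformly in $k$. Finally, $\int_0^sq\,ds-k\rho_\e\to\phi(k,L)$ as $s\to\infty$.
\end{proof}

\begin{lemma}\label{Lscat}
The map $k\mapsto S(k)$ is uniformly continuous in operator norm on $[0,\infty)$. Let $a,b:\Sp\to[0,1]$ be continuous, and suppose that $\supp a\times\supp b$ contains no fan pair. Then
\begin{align}
\lim_{R\to\infty}\ \sup_k\|bS(k)^{\pm1}a\,\Pi_{>R}\|&=0,\label{high}\\
\sup_k\|bS(k)^{\pm1}a\|&<1.\label{low}
\end{align}
For $k=0$ alone, it suffices that $\supp a\times\supp b$ contain no geometric pair.
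\end{lemma}

\begin{proof}
Uniform continuity follows from Lemma \ref{Lphase}(a), (c) and \eqref{phase}. Since $S^{-1}$ is the complex conjugate of $S$, we need only treat $S$.

Approximate $a$ and $b$ uniformly within $\eta$ by polynomials $\tilde a,\tilde b$ of degree at most $d$. Multiplication by either one changes $\ell$ by at most $d$. Split the degrees $\ell>R$ into consecutive blocks $I$ of length $4d$. Taking every second block, the operators $\tilde bS\tilde a\Pi_I$ have mutually orthogonal ranges. Hence
\[
\|\tilde bS(k)\tilde a\Pi_{>R}\|\le2\sup_I\|\tilde bS(k)\tilde a\Pi_I\| .
\]
By Lemma \ref{Lphase}(c) and \eqref{phase}, on the degrees within $d$ of $I$ we have $S(k)=c\,e^{-is\Lambda}+o(1)$ for some $|c|=1$ and $s\in[\pi,\beta]$. The error tends to $0$ as $R\to\infty$, uniformly in $k$ and $I$. For $k=0$ we may take $s=\beta$.

The kernel of $e^{-is\Lambda}$ is smooth in $(s,\om,\om')$ where $\om\cdot\om'\ne\cos s$. So the operators $be^{-is\Lambda}a$ form a compact family of compact operators. It follows that the upper limit in \eqref{high} is $O(\eta)$. This proves \eqref{high}.

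Suppose that \eqref{low} fails. Then $\|bS(k_j)au_j\|\to1$ for unit vectors $u_j\rightharpoonup u$ and some $k_j\to k\in[0,\infty]$. By \eqref{high} and Lemma \ref{Lphase}(a), $\|bS(k)au\|=1$. Since $S(k)$ is unitary, $v=au$ is nonzero and $S(k)v$ is supported in $\supp b$. If $k=\infty$, this gives a pair $(\om,-\om)$ in $\supp a\times\supp b$, which is a fan pair.

If $k<\infty$, put $Q=\sqrt{\Lambda^2+V_0}$ and $U(t)=e^{-itQ}v$. By Lemma \ref{Lphase}(b), $U(\beta)$ is real analytic outside $\supp b$. So is $\pt_tU(\beta)$, because $Q$ is an analytic pseudodifferential operator. Now $U$ solves the Klein--Gordon equation $\pt_{tt}U+Q^2U=0$, so it is analytic near $\{\beta\}\times(\Sp\setminus\supp b)$. Every unit speed geodesic of $\Sp$ that starts in $\supp a$ is outside $\supp b$ at time $\beta$. Analytic singularities propagate along null bicharacteristics \cite{Sj}, so $v$ is analytic at every point of $\supp a$. It vanishes on the complement of $\supp a$, which is not empty because $\supp b\ne\emptyset$. Hence $v=0$, a contradiction.
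\end{proof}

\section{Observability}\label{S4}

\subsection{Uniform observability for the standard approximations}

\begin{proposition}\label{Pcomp}
Assume {\rm(H1)}, and let $\vp_j$ be as in Lemma \ref{Lmeas}. Suppose either that $T>\Tf$, or that $T>\Tg$ and all $\e_j=0$. Then the energy of $\vp_j$ tends to $0$.
\end{proposition}

\begin{proof}
We treat the first case. In the second, replace ``fan'' by ``geometric'' and use the last sentence of Lemma \ref{Lscat}. We pass to subsequences freely. In Steps 1--3, a time $t_0\in(0,T)$ is fixed.

\emph{Step 1: Incoming and outgoing fluxes.} Choose $\rho_0>0$ with $\{\rho\le5\rho_0\}\subset\Om$. Multiply the Cauchy data of $\vp_j$ at $t_0$ by a fixed function in $C_0^\infty(\Om)$ that equals $1$ on $\{\rho\le4\rho_0\}$. Solve the equation on $\R\times\R^N$ with these data. The solutions have bounded energy and tend weakly to $0$. By finite speed of propagation, they equal $\vp_j$ for $|t-t_0|<2\rho_0$ and $\rho<2\rho_0$.

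Let $\chi_0\in C_0^\infty(-1,1)$ equal $1$ near $0$. The operator $\chi_0((1+\Lambda)/(\eta D_t))$ commutes with the equation. Over the shell $\mathcal O=\{\rho_0/2<\rho<\rho_0\}$ it multiplies the defect measure by the square of its principal symbol. As $\eta\to0$, this symbol tends to the indicator function of the radial covectors. Applying the operator with $\eta=\eta_j\to0$ slowly enough, we obtain solutions $u_j$ whose defect measure over $\{|t-t_0|<2\rho_0\}\times\mathcal O$ is the part of $\mm$ carried by radial rays.

Extend $z_\ell$ evenly and $\phi_\ell$ oddly to $\tau<0$. The eigenfunction expansions of the radial operators give
\[
\pt_tu_j=\frac2{\sqrt{2\pi}\,h}\sum_\ell\int_\R e^{-i\tau t}|\tau|^{1/2}e^{i\phi_\ell}z_\ell\,\Pi_\ell\widehat{f_j^-}(\tau)\,d\tau,
\]
where $\|f_j^-\|^2_{L^2(\R\times\Sp)}$ is the energy of $u_j$. Only frequencies with $1+L\le\eta_j|\tau|$ occur. Put $f_j^+=\mathcal S_jf_j^-$, where $\mathcal S_j$ is the multiplier $S(|\tau|\e_j^\kappa)^{{\rm sgn}\,\tau}$.

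On $\mathcal O$ and for these frequencies, the Liouville--Green approximation gives uniformly
\[
(|\tau|n)^{1/2}z_\ell=\cos(\tau\rho_{\e_j}+\phi_\ell+\Psi)+o(1),\qquad
\Psi=\tau\int_\rho^\infty\Big(1-\sqrt{1-L^2/(\kappa\tau\xi)^2}\Big)d\xi .
\]
This may be differentiated in $\rho$, with an error $o(|\tau|)$. By Plancherel's theorem,
\[
\tfrac12hn^{1/2}(\pt_t\mp\pt_\rho)u_j=(e^{\pm i\Psi}f_j^\pm)(t\mp\rho_{\e_j},\om)+o(1)\qquad\text{in }L^2(\R\times\mathcal O).
\]
The derivatives of $\Psi$ in $\tau$ and $L$ are $O(\eta_j)$. On these frequencies, $e^{\pm i\Psi}$ therefore commutes asymptotically with $e^{i\sigma t}$ and with polynomials in $\om$, and hence with all test functions of $(t,\om)$.

Let $\mm^\pm$ be the weak limits of $|f_j^\pm|^2dt\,d\om$. We conclude that, for $|t-t_0|<\rho_0$, the measure $\mm^-(dt,d\om)$ is the flux of $\mm$ along the rays that reach the origin at time $t$ from the direction $\om$. Likewise, $\mm^+$ is the flux along the rays that leave it.

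Uniform continuity of $S$ and the bound $|\tau|\ge1/\eta_j$ also give
\begin{equation}\label{comm}
\chi f_j^+-\mathcal S_j(\chi f_j^-)\to0\quad\text{in }L^2,\qquad\chi=\chi(t)\in C_0^\infty(\R).
\end{equation}

\emph{Step 2: The low harmonics carry no energy.} We may assume that $\|\Pi_\ell f_j^-\|=\|\Pi_\ell f_j^+\|$ converges for every $\ell$. Choose $R_j\to\infty$ so slowly that
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_j\|\Pi_{>R}\Pi_{\le2R_j}f_j^\pm\|=0 .
\end{equation}
Put $v_j^\pm=\Pi_{\le R_j}f_j^\pm$, and let $\mm_0^\pm$ be the weak limits of $|v_j^\pm|^2dt\,d\om$. Against a test function that is polynomial in $\om$, the cross terms between $v_j^\pm$ and $f_j^\pm-v_j^\pm$ tend to $0$ by \eqref{tight}. Hence $\mm_0^\pm\le\mm^\pm$. By \eqref{tight} again, the functions $\int|v_j^\pm|^2dt$ form a relatively compact subset of $L^1(\Sp)$. So $\mm_0^\pm(\R\times\mathcal R)=0$, where $\mathcal R$ is the null set in (H1).

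Let $(t,\om)\in\supp\mm_0^+$, with $t$ near $t_0$ and $\om\notin\mathcal R$. The ray that leaves the origin at time $t$ in the direction $\om$ lies in $\supp\mm$. By Lemma \ref{Lmeas}, it is unobserved until time $T$ or until its first return. Since $\om\notin\mathcal R$, it does not return before time $T$. Such points $(t,\om)$ are dense in the support near $t_0$.

Let $A$ and $B$ be the slices of $\supp\mm_0^-$ and $\supp\mm_0^+$ at $t_0$. By Lemma \ref{Lray}, every direction in $B$ starts an unobserved geometric ray on $(t_0,T)$. By time reversal, every direction in $A$ ends an unobserved geometric ray on $(0,t_0)$. As $T>\Tf$, the set $A\times B$ contains no fan pair.

Choose $a$ and $b$ as in Lemma \ref{Lscat}, equal to $1$ near $A$ and $B$ respectively. If $\chi$ is supported close to $t_0$, then $(1-a)\chi v_j^-\to0$ and $(1-b)\chi v_j^+\to0$. Applying $\Pi_{\le R_j}$ to \eqref{comm}, we find
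\[
\|\chi v_j^-\|=\|\chi v_j^+\|+o(1)=\|b\mathcal S_ja\,\chi v_j^-\|+o(1).
\]
By \eqref{low}, $\chi v_j^\pm\to0$. Thus $\Pi_{\le R}\chi f_j^\pm\to0$ for every $R$.

\emph{Step 3: Passage through the origin.} Suppose that a ray in $\supp\mm$ reaches the origin at time $t_0$ from the direction $\om$. We claim that it has a fan continuation in $\supp\mm$.

If $(t_0,\om)\notin\supp\mm^-$, the ray is a limit of nonradial rays in $\supp\mm$. These pass by the origin, and a subsequence converges to a geometric continuation.

Let $(t_0,\om)\in\supp\mm^-$, and suppose that $\om$ forms no fan pair with a point of the slice of $\supp\mm^+$ at $t_0$. Choose $a$ and $b$ as in Lemma \ref{Lscat}, with $a=1$ near $\om$ and $b=1$ near that slice. For $\chi$ supported close to $t_0$, \eqref{comm} gives
\[
a\chi f_j^-=a\mathcal S_j^{-1}b\,\chi f_j^++o(1).
\]
The fan relation is symmetric, so the right side tends to $0$ by Step 2 and \eqref{high}. This contradicts $(t_0,\om)\in\supp\mm^-$ and proves the claim. The same argument works backward in time.

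\emph{Step 4: Conclusion.} Successive passages through the origin are separated by a fixed positive time. By Step 3 and Lemma \ref{Lmeas}, any point of $\supp\mm$ over $(0,T)$ would lie on an unobserved fan ray of length $T$. Hence $\mm=0$ there, and $\vp_j\to0$ in $H^1_{\rm loc}((0,T)\times(\overline\Om\setminus\{0\}))$.

It remains to exclude concentration at the origin. Let $\psi\in C_0^\infty((0,T)\times\Om)$, and put $v_j=\psi\vp_j$. Then $F_j=\pt_{tt}v_j+\mathcal A_{\e_j}v_j$ is bounded in $L^2$ if $\psi$ does not depend on $x$ near the origin, which we assume. Since $|x|^2\le|x|^{2\kappa}w_{\e_j}$, we have $x\cdot\nabla v_j\to0$ in $L^2$. Lemma \ref{Lsol}(ii) gives $\iint w_{\e_j}|\nabla v_j|^2\to0$. Finally,
\[
\iint|\pt_tv_j|^2=\iint w_{\e_j}|\nabla v_j|^2-\iint F_j\overline{v_j}\longrightarrow0 .
\]
As the energy is conserved, it tends to $0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
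(i) Let $\mathcal N_T$ be the space of finite energy solutions of \eqref{deg} with $\zeta\pt_\nu\vp=0$ for $0<t<T$. If $T'>\Tg$, Proposition \ref{Pcomp} shows that weakly null sequences in $\mathcal N_{T'}$ converge strongly. Hence $\mathcal N_{T'}$ has finite dimension.

These spaces decrease with $T'$, so they are constant on some subinterval of $(\Tg,T)$. The common space is invariant under time translations. If it were nonzero, it would contain a solution $e^{i\tau t}u(x)$ with $u\ne0$. Such a function $u$ has zero Cauchy data on $\Gamma$. It vanishes by unique continuation in the connected set $\Om\setminus\{0\}$. Therefore $\mathcal N_T=\{0\}$.

If $C_0(T)=\infty$, there are solutions of energy $1$ whose observations tend to $0$. By Lemma \ref{Lsol}(i), a subsequence converges to an element of $\mathcal N_T$, that is, to $0$. This contradicts Proposition \ref{Pcomp}.

(ii) If the assertion fails, there are such solutions for a sequence $\e_j\to0$. Since $T>\Tf\ge\Tg$, their limit again lies in $\mathcal N_T=\{0\}$. This contradicts Proposition \ref{Pcomp}.
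\end{proof}

\subsection{Optimality of the two times}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
In each part, take an unobserved ray $x$ of the corresponding kind, defined on a neighborhood of $[0,T']$. We may assume that $T'>T$ and that $x(0),x(T')\ne0$.

(i) By (H2), $x$ passes through the origin at most twice. We show that it is a limit of rays that miss the origin. A single passage is a limit of chords that lie over a great circle arc of length $\beta$ from $\om$ to $\om'$.

Two passages are joined by a nondegenerate loop. To a ray near this loop, associate its angular velocities $\dot\om$ at its first and last crossings of a small sphere $\{\rho=\rho_1\}$. This is a map between spaces of dimension $2(N-1)$. The kernel of its differential consists of the normal Jacobi fields that vanish at both ends of the loop. So the map is a local diffeomorphism. We may thus choose both angular velocities small and nonzero, with prescribed directions. These directions select the great circles at the two passages, and hence any two geometric continuations.

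After a further small perturbation the approximating rays are transversal. By Lemma \ref{Lray}, $\int_{[0,T]}\zeta^2d\mu\to0$ along them. Lemma \ref{Lbeam} gives $C_0(T)=\infty$.

(ii) Let $\eta>0$, and let $(\om_i,\om_i')$, $1\le i\le p$, be the pairs of the passages of $x$. By (H2), the loops between them are nondegenerate, and the pairs with $1<i<p$ are not geometric. Turn the first and last legs of $x$ slightly, so that the first and last pairs also become fan pairs that are not geometric. By Lemma \ref{Lray}, we can keep $\int_{[0,T']}\zeta^2d\mu<\eta$.

Take the $g_\e$-ray of Proposition \ref{Pshadow} and prolong it at both ends. If $p=0$, take instead a $g_\e$-ray with the initial position and direction of $x$. An arbitrarily small change of the initial data makes the whole ray transversal. By Lemma \ref{Lray} and uniqueness, its two end legs converge to those of $x$. The arcs $c_i$ do not meet $\pt\Om$, and their lengths are at least $2\rho_1-o(1)$. For small $\e$ we thus obtain a transversal $g_\e$-ray of length greater than $T$ with $\int\zeta^2d\mu<\eta$. Lemma \ref{Lbeam} gives $\liminf_{\e\to0}C_\e(T)\ge c/\eta$, and $\eta$ is arbitrary.
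\end{proof}

\subsection{Exact controllability with and without approximation}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Note that $1/(2-\alpha)=\beta/(2\pi)$.

(i) Here a pair is geometric exactly when $\om'=\om$. A geometric ray therefore retraces its path after it meets the origin, and it is determined by its initial data. By Lemma \ref{Lray}, it is a limit of transversal rays that miss the origin. Lemma \ref{Lbeam} and $C_0(T)<\infty$ now give $\Tg\le T$.

An unobserved loop, run back and forth, would be an unobserved geometric ray of infinite length. So there is no such loop, and (H1) holds. An unobserved fan ray then has at most one passage. Its longer leg, followed by the reverse of that leg, is an unobserved geometric ray that is at least as long. Hence $\Tf=\Tg\le T$, and Theorem \ref{T1}(ii) applies.

(ii) For small $\delta,\eta>0$, put
\[
\Om=\big\{(x_1,x'):x_1^2+\delta^{-2}|x'|^2<1\big\},\qquad\zeta(x)=(\dist(x,P)-\eta)_+ .
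\]
Here $P=\{e_1,-e_1\}$ if $\alpha<1$, and $P=\{e_1\}$ if $\alpha>1$. In the first case $\cos\beta\ne\pm1$, and in the second $\cos\beta\ne1$. Thus $P\times P$ contains no geometric pair.

The axial loop from the origin to a point of $P$ and back is nondegenerate. Indeed, a Jacobi field issued from the origin can refocus there only if the difference of the second fundamental forms of $\pt\Om$ and of the unit sphere at the point of reflection has a kernel. This difference is definite because $\delta<1$.

\emph{Step 1: The degenerate equation is controllable.} A nonconstant geodesic from $P$ to $P$ that misses the origin sweeps an angle $l\pi<\beta$, with an integer $l\ge1$. It crosses the plane $\{x_1=0\}$ at a point where $\rho\ge\kappa^{-1}\cos(\kappa l\pi/2)>0$. There are finitely many values of $l$. We fix $\delta$ so small that all these geodesics leave $\overline\Om$.

Consider a geometric ray whose impulse is carried by its visits to $P$. Between two visits it would have to pass through the origin, with a geometric pair in $P\times P$. This is impossible, so it visits $P$ at most once. Since $\rho\le1/\kappa$ on $\overline\Om$, its length is at most $4/\kappa$. Letting $\eta\to0$ and using Lemma \ref{Lray}, we obtain $\Tg<5/\kappa$ for small $\eta$.

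In particular, the unobserved loops have bounded length. As $\eta\to0$, each of their limits goes from the origin to the origin and is reflected exactly once, at a point of $P$. So the limit is an axial loop. Axial loops are isolated, and for small $\eta$ they are therefore the only unobserved loops. Fix such an $\eta$. Then (H1) holds, and Theorem \ref{T1}(i) gives $C_0(5/\kappa)<\infty$.

\emph{Step 2: No approximation is controllable.} If $\alpha<1$, the two axial loops are joined cyclically by the pairs $(e_1,-e_1)$ and $(-e_1,e_1)$. If $\alpha>1$, the single axial loop is joined to itself by the pair $(e_1,e_1)$. These are fan pairs that are not geometric. By Proposition \ref{Pshadow}, every approximation has, for all small $\e$, a periodic transversal ray that is reflected only within distance $\eta$ of $P$. There $\zeta=0$. Lemma \ref{Lbeam} shows that $C_\e(T)=\infty$ for every $T$.
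\end{proof}

\section{Concluding Remarks}\label{S5}

Under (H2), the degenerate equation and its approximations are governed by two different families of rays. The approximation of \cite{YG} has the smallest possible time of uniform observability. When $\Tg<\Tf$, the loss cannot be avoided by another choice of the weight, by anisotropy or by a variable density. Results in the range $\Tg<T<\Tf$ cannot come from a uniform estimate \eqref{obs}, and Theorem \ref{T1}(i) obtains them directly.

Some cases are not covered. We make no claim at the critical times $\Tg$ and $\Tf$. Apart from Theorem \ref{T3}(i), the lower bounds use (H2). For $\alpha<1$, and for the degenerate equation itself, the upper bounds use (H1). This hypothesis fails, for example, in a ball centered at the origin if an open part of the boundary is not controlled. There the waves diffracted by the origin return to it with positive energy, and Step 2 of Proposition \ref{Pcomp} would need a different argument.

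\end{document}
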